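# A Short Proof of Structure Selection Consistency for Networks of Binary Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Marsman, Huth, Waldorp, and Ntzoufras select the edges of an Ising network by combining the pseudolikelihood with a continuous spike-and-slab prior. Their main theoretical result concerns a fixed network and a growing sample: selection is inconsistent if the prior variances are fixed, and consistent if the spike variance shrinks as $1/n$. Their derivation uses posterior asymptotic normality and a Laplace expansion. We prove both statements without these tools. We bound the pseudolikelihood above and below by products of functions of one parameter, after which the edges can be examined one at a time. In the same fixed-network setting, the proof gives a rate of convergence in probability, and it covers the full Ising likelihood and the authors' data-dependent default priors.

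*Keywords:* Bayes factor, convexity, Ising model, selection consistency, spike and slab

## Introduction

The Ising model describes the dependence among $p\geq 2$ binary variables. It gives the configuration $\mathbf x\in\{0,1\}^p$ the probability

$$
p(\mathbf x\mid\boldsymbol\mu,\boldsymbol\Sigma)=\frac{1}{Z(\boldsymbol\mu,\boldsymbol\Sigma)}\exp\Big(\sum_{i}\mu_ix_i+\sum_{i<j}\sigma_{ij}x_ix_j\Big), \tag{1}
$$

and its network has an edge between $i$ and $j$ when $\sigma_{ij}\neq0$. To learn the edges from $n$ observations, Marsman, Huth, Waldorp, and Ntzoufras (2022) use the prior of George and McCulloch (1993): a narrow normal *spike* for an excluded edge and a wide normal *slab* for an included edge. They find that, for fixed $p$, the posterior probability of the true structure does not tend to one if both variances are fixed, but does so if the spike variance is proportional to $1/n$.[^1]

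Theirs is the only derivation of this result that we know. It writes the Bayes factor as a posterior expectation of a ratio of prior densities, invokes asymptotic normality of the pseudoposterior (Miller, 2021), and evaluates the ratio at the posterior mode using the expansion of Tierney, Kass, and Kadane (1989). There are two reasons to look for another route. The first is that these tools are much harder than the result they serve. The second is that they concern fixed priors, whereas the shrinking spike is as narrow as the likelihood. To see that this matters, take one observation from $\mathcal N(\sigma,1/n)$, a slab variance of $1$, and a spike variance of $1/n$. If the observation is zero, the Bayes factor for the slab is $\sqrt{2/(n+1)}$, but the ratio of the priors at the mode is $\sqrt{1/n}$. The relative error does not vanish, so the shrinking case needs a further argument.

Related results do not directly supply that argument. Narisetty and He (2014) treat shrinking spikes in linear regression, where the integrals have closed forms. Rossell and Rubio (2019) obtain Bayes factor rates for concave log-likelihoods through Laplace approximations, with excluded effects set to exactly zero. Atchadé and Bhattacharyya (2019) allow normal spikes and general quasi-likelihoods, but remove the excluded effects from the likelihood, which changes the posterior.

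Our goal is a complete and elementary proof. The starting point is the orthogonal design example of Narisetty and He (2014, Section 3), in which the likelihood factorizes and everything reduces to one-dimensional integrals. The Ising pseudolikelihood does not factorize, but we observe that it is enough for it to lie between two functions that do. Each bound has a precedent. The exponential upper bound comes from the convexity argument of Hjort and Pollard (1993, Lemma 2 and the proof of Theorem 4.2). The lower bound amounts to keeping only the prior mass near the truth, as in Schwartz (1965) and Ghosal, Lember, and van der Vaart (2008). We prove both below. Because neither bound involves the prior, the same pair serves for fixed, shrinking, and data-dependent variances.

We begin with the model. We then state the theorem, establish the two bounds, and deduce the fixed and the shrinking case. Last, we verify that the default priors of Marsman et al. meet the conditions of the theorem. Two appendices contain extensions that the main proof does not need.

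## Bayesian Model Specification

We collect the main effects and associations in a vector $\boldsymbol\eta\in\mathbb R^d$, with $d=p+\binom p2$ and $\sigma_{ji}=\sigma_{ij}$. The data $\mathbf X$ consist of $n$ independent draws from Eq. (1) at a fixed value $\boldsymbol\eta^\circ$. Throughout, $\|\mathbf h\|=\sum_k|h_k|$.

### The Pseudolikelihood

The pseudolikelihood of one observation is the product of its full-conditionals (Besag, 1975),

$$
p^*(\mathbf x\mid\boldsymbol\eta)=\prod_{i=1}^p\frac{\exp\{x_i\lambda_i(\mathbf x,\boldsymbol\eta)\}}{1+\exp\{\lambda_i(\mathbf x,\boldsymbol\eta)\}},
\qquad
\lambda_i(\mathbf x,\boldsymbol\eta)=\mu_i+\sum_{j\neq i}\sigma_{ij}x_j, \tag{2}
$$

and $p^*(\mathbf X\mid\boldsymbol\eta)$ is the product of Eq. (2) over the observations.

### The Spike-and-Slab Prior

A structure $s$ is a vector $\boldsymbol\gamma_s$ of edge indicators $\gamma_{s,ij}\in\{0,1\}$. Given $s$, the parameters are independent and normal with mean zero. The main effects have variance one. The association $\sigma_{ij}$ has the slab variance $\nu_{1,ij}$ if $\gamma_{s,ij}=1$, and the spike variance $\nu_{0,ij}$ otherwise. We write $f_s$ for the resulting density of $\boldsymbol\eta$.

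The prior probabilities $p(\boldsymbol\gamma_s)$ are assumed to be positive and not to depend on $n$. This includes independent Bernoulli$(\theta)$ indicators with $0<\theta<1$, as well as the hierarchical prior in which $\theta$ has a beta distribution.

## Structure Selection Consistency

### The Result

Let $t$ be the true structure, so that $\gamma_{t,ij}=1$ exactly when $\sigma^\circ_{ij}\neq0$. In terms of the pseudolikelihood ratio

$$
L(\mathbf h)=\frac{p^*(\mathbf X\mid\boldsymbol\eta^\circ+\mathbf h)}{p^*(\mathbf X\mid\boldsymbol\eta^\circ)},
$$

the Bayes factor of $s$ against $t$ and the posterior probability of $t$ are

$$
\mathrm{BF}_{st}=\frac{\int L(\mathbf h)f_s(\boldsymbol\eta^\circ+\mathbf h)\,\mathrm d\mathbf h}{\int L(\mathbf h)f_t(\boldsymbol\eta^\circ+\mathbf h)\,\mathrm d\mathbf h},
\qquad
p(\boldsymbol\gamma_t\mid\mathbf X)=\Big(1+\sum_{s\neq t}\frac{p(\boldsymbol\gamma_s)}{p(\boldsymbol\gamma_t)}\mathrm{BF}_{st}\Big)^{-1}. \tag{3}
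$$

Selection is *consistent* if $p(\boldsymbol\gamma_t\mid\mathbf X)\to1$ in probability.

**Theorem.** *In the model above, fix $p$ and $\boldsymbol\eta^\circ$ and let $n\to\infty$.*

*(a) If the variances are constants $0<\nu_0<\nu_1$, then, in probability,*

$$
\mathrm{BF}_{st}\to\frac{f_s(\boldsymbol\eta^\circ)}{f_t(\boldsymbol\eta^\circ)}
=\prod_{i<j}\left(\sqrt{\frac{\nu_0}{\nu_1}}\exp\Big\{(\sigma^\circ_{ij})^2\,\frac{\nu_1-\nu_0}{2\nu_0\nu_1}\Big\}\right)^{\gamma_{s,ij}-\gamma_{t,ij}}>0,
$$

*and selection is inconsistent.*

*(b) Let the variances be allowed to depend on the edge, on $n$, and on the data. Suppose that, for some constant $b\geq1$ and with probability tending to one,*

$$
1/b\leq\nu_{1,ij}\leq b\quad\text{and}\quad 0<\nu_{0,ij}\leq b/n\qquad\text{for all }i<j. \tag{4}
$$

*If $s$ and $t$ differ in $\Delta$ edges, then $\mathrm{BF}_{st}=O_p(n^{-\Delta/2})$. Hence $1-p(\boldsymbol\gamma_t\mid\mathbf X)=O_p(n^{-1/2})$, and selection is consistent.*

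*Both parts also hold if the full likelihood replaces the pseudolikelihood.*

The scaling $\nu_0=\nu_1\xi/n$ of Marsman et al., with $\nu_1$ and $\xi$ fixed, is a special case of Eq. (4). For inconsistency results like part (a) in other models, see Narisetty and He (2014) and Ly and Wagenmakers (2022).

### Two Product Bounds

Let $P_{\mathbf x}>0$ be the true probability of the configuration $\mathbf x$, and let $N_{\mathbf x}$ be the number of times it is observed. We control the randomness in $L$ through the single quantity

$$
W=\frac{2}{\sqrt n}\sum_{\mathbf x}|N_{\mathbf x}-nP_{\mathbf x}|.
$$

Each count has variance at most $n/4$, so $\mathbb E\,W\leq2^p$, and Markov's inequality gives

$$
\Pr(W>M)\leq 2^p/M\qquad\text{for all } n \text{ and } M>0. \tag{5}
$$

**Lemma.** *For each $M>0$ there are constants $K$ and $n_0$ such that, whenever $n\geq n_0$ and $W\leq M$,*

$$
\frac1K\prod_{k=1}^d I\big(|h_k|\leq n^{-1/2}\big)\;\leq\; L(\mathbf h)\;\leq\; K\prod_{k=1}^d e^{-\sqrt n\,|h_k|}
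\qquad\text{for all }\mathbf h\in\mathbb R^d, \tag{6}
$$

*where $I$ is the indicator function.*

*Proof.* Define

$$
g_{\mathbf x}(\mathbf h)=\ln\frac{p^*(\mathbf x\mid\boldsymbol\eta^\circ+\mathbf h)}{p^*(\mathbf x\mid\boldsymbol\eta^\circ)},
\qquad
D(\mathbf h)=-\sum_{\mathbf x}P_{\mathbf x}\,g_{\mathbf x}(\mathbf h).
$$

The function $\lambda\mapsto x_i\lambda-\ln(1+e^\lambda)$ is smooth and concave, with slope in $[-1,1]$. Each parameter enters at most two of the $\lambda_i$, with coefficient zero or one. So $g_{\mathbf x}$ is smooth and concave, and $|g_{\mathbf x}(\mathbf h)|\leq2\|\mathbf h\|$. Since $\ln L=\sum_{\mathbf x}N_{\mathbf x}g_{\mathbf x}$, the condition $W\leq M$ gives

$$
|\ln L(\mathbf h)+nD(\mathbf h)|\leq M\sqrt n\,\|\mathbf h\|\qquad\text{for all }\mathbf h. \tag{7}
$$

The function $D$ is convex and involves neither $n$ nor the data. It is a sum of expected Kullback–Leibler divergences between full-conditionals, so $D\geq0=D(\mathbf 0)$ and $\nabla D(\mathbf 0)=\mathbf 0$. Moreover,

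$$
\mathbf h^{\mathsf T}\nabla^2D(\mathbf 0)\,\mathbf h=\sum_{\mathbf x}P_{\mathbf x}\sum_i w_i(\mathbf x)\,\lambda_i(\mathbf x,\mathbf h)^2,
$$

where $w_i(\mathbf x)>0$ is the variance of the $i$th full-conditional at $\boldsymbol\eta^\circ$. This expression is zero only if every $\lambda_i(\mathbf x,\mathbf h)$ is zero, which forces $\mathbf h=\mathbf 0$: take $\mathbf x=\mathbf 0$ for the main effects, and then the unit vectors for the associations. By Taylor's theorem, there are thus constants $c,C,r>0$ such that

$$
c\|\mathbf h\|^2\leq D(\mathbf h)\leq C\|\mathbf h\|^2\qquad\text{for }\|\mathbf h\|\leq r. \tag{8}
$$

Put $R=(M+1)/c$, and let $n$ be so large that $\max(d,R)\leq r\sqrt n$.

For the lower bound, suppose that all $|h_k|\leq n^{-1/2}$. Then $\|\mathbf h\|\leq d/\sqrt n$, and Eqs. (7) and (8) give $\ln L(\mathbf h)\geq-Cd^2-Md$.

For the upper bound, Eq. (8) gives $nD(\mathbf h)\geq(M+1)\sqrt n\,\|\mathbf h\|$ on the sphere $\|\mathbf h\|=R/\sqrt n$. The inequality persists outside the sphere, because convexity and $D(\mathbf 0)=0$ imply $D(\alpha\mathbf h)\geq\alpha D(\mathbf h)$ for $\alpha\geq1$. Inside the sphere we have $D\geq0$. Therefore

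$$
nD(\mathbf h)\geq(M+1)\big(\sqrt n\,\|\mathbf h\|-R\big)\qquad\text{for all }\mathbf h,
$$

and Eq. (7) yields $\ln L(\mathbf h)\leq(M+1)R-\sqrt n\,\|\mathbf h\|$. We may take $\ln K=\max\{Cd^2+Md,\,(M+1)R\}$. ∎

The lemma also holds for the full likelihood. In that case $g_{\mathbf x}(\mathbf h)=\mathbf h^{\mathsf T}T(\mathbf x)-\ln Z(\boldsymbol\eta^\circ+\mathbf h)+\ln Z(\boldsymbol\eta^\circ)$, where $T(\mathbf x)\in\{0,1\}^d$ lists the $x_i$ and the $x_ix_j$. This function is smooth and concave, with partial derivatives in $[-1,1]$, and $D$ is a Kullback–Leibler divergence. The Hessian form is the variance of $\mathbf h^{\mathsf T}T(\mathbf x)$ under Eq. (1) at $\boldsymbol\eta^\circ$. It is zero only if $\mathbf h^{\mathsf T}T(\mathbf x)$ is constant, and the configurations with at most two ones then force $\mathbf h=\mathbf 0$. So Eqs. (7) and (8) hold again, and with them Eq. (6).

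The rest of the proof uses the likelihood only through Eq. (6). We fix $M$ and work on the event $W\leq M$, with $n\geq n_0$. This suffices, because by Eq. (5) we can make the probability of that event as close to one as we wish, uniformly in $n$.

**The Fixed Hyperparameter Case.** Applying the upper bound in Eq. (6) to the numerator and the lower bound to the denominator, we find

$$
\frac{\int\|\mathbf h\|L(\mathbf h)\,\mathrm d\mathbf h}{\int L(\mathbf h)\,\mathrm d\mathbf h}
\leq\frac{K\,(d/\sqrt n)\,(2/\sqrt n)^d}{K^{-1}(2/\sqrt n)^d}=\frac{K^2d}{\sqrt n}.
$$

The normal density $f_s$ is Lipschitz, with constant $\ell_s$ say, so

$$
\left|\frac{\int L(\mathbf h)f_s(\boldsymbol\eta^\circ+\mathbf h)\,\mathrm d\mathbf h}{\int L(\mathbf h)\,\mathrm d\mathbf h}-f_s(\boldsymbol\eta^\circ)\right|\leq\frac{\ell_sK^2d}{\sqrt n}\to0. \tag{9}
$$

Using this for both $s$ and $t$ shows that $\mathrm{BF}_{st}\to f_s(\boldsymbol\eta^\circ)/f_t(\boldsymbol\eta^\circ)>0$. By Eq. (3), the limit of $p(\boldsymbol\gamma_t\mid\mathbf X)$ is then less than one. This proves part (a).

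**The Shrinking Hyperparameter Case.** We further restrict to the event on which Eq. (4) holds. For $Y\sim\mathcal N(0,\nu)$, define

$$
A(a,\nu)=\mathbb E\,e^{-\sqrt n\,|Y-a|},\qquad B(a,\nu)=\Pr\big(|Y-a|\leq n^{-1/2}\big).
$$

The priors and both bounds in Eq. (6) are products over the parameters. If $\tau_{sk}$ denotes the prior variance of $\eta_k$ under structure $s$, it follows that

$$
\mathrm{BF}_{st}\leq K^2\prod_{k=1}^d\frac{A(\eta^\circ_k,\tau_{sk})}{B(\eta^\circ_k,\tau_{tk})}. \tag{10}
$$

Three estimates account for all the factors. We write $\lesssim$ and $\gtrsim$ for inequalities up to positive constants that depend only on $b$ and $\boldsymbol\eta^\circ$.

1. *A slab or a main effect.* For $1/b\leq\nu\leq b$, the density of $Y$ is uniformly bounded above on $\mathbb R$ and bounded away from zero on $[a-1,a+1]$. Since $\int e^{-\sqrt n|y-a|}\,\mathrm dy=2/\sqrt n$, we get $A\lesssim n^{-1/2}$ and $B\gtrsim n^{-1/2}$.

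2. *A spike, with $a=0$.* Here $A\leq1$. Also $B\gtrsim1$, because $\sqrt n\,Y$ is a centered normal variable with variance at most $b$.

3. *A spike, with $a\neq0$.* Either $|Y|\geq|a|/2$ or $|Y-a|\geq|a|/2$. Chebyshev's inequality therefore gives $A\leq 4b/(na^2)+e^{-\sqrt n|a|/2}\lesssim n^{-1}$.

The third situation never occurs in a denominator, since $t$ assigns the spike only to associations that are zero. The factors in Eq. (10) are thus bounded as follows.

| Parameter | Numerator $\lesssim$ | Denominator $\gtrsim$ | Factor $\lesssim$ |
|---|---|---|---|
| Main effect, or edge in both $s$ and $t$ | $n^{-1/2}$ | $n^{-1/2}$ | $1$ |
| Edge in neither | $1$ | $1$ | $1$ |
| Edge in $s$ only | $n^{-1/2}$ | $1$ | $n^{-1/2}$ |
| Edge in $t$ only | $n^{-1}$ | $n^{-1/2}$ | $n^{-1/2}$ |

Every edge on which $s$ is wrong contributes a factor of order at most $n^{-1/2}$, so $\mathrm{BF}_{st}\lesssim K^2n^{-\Delta/2}$. This holds with probability at least $1-2^p/M-o(1)$, and $M$ is arbitrary, so $\mathrm{BF}_{st}=O_p(n^{-\Delta/2})$. The sum in Eq. (3) has a fixed number of terms, each with $\Delta\geq1$. This proves part (b). ∎

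## The Objective Prior Specification

In applications, Marsman et al. compute the variances from the data. We now check that their choices satisfy Eq. (4).

### The Unit Information Variances

Let $\mathbf J$ be the negative Hessian of $\ln p^*(\mathbf X\mid\boldsymbol\eta)$ at its maximizer $\boldsymbol\eta^\circ+\hat{\mathbf h}$, and let $V_{ij}$ be the diagonal element of $\mathbf J^{-1}$ that belongs to $\sigma_{ij}$. The default variances are

$$
\nu_{1,ij}=nV_{ij},\qquad \nu_{0,ij}=\xi V_{ij},
$$

where $\xi>0$ is a penalty parameter. If the maximizer or the inverse does not exist, the variances may be given any positive values.

Suppose that $W\leq M$ and $n\geq n_0$. Since $L(\mathbf 0)=1$, the upper bound in Eq. (6) shows that $L$ attains its maximum, and that every maximizer satisfies $\|\hat{\mathbf h}\|\leq(\ln K)/\sqrt n$. By Eq. (5), therefore, $\hat{\mathbf h}\to\mathbf 0$ and $N_{\mathbf x}/n\to P_{\mathbf x}$ in probability, and

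$$
\frac{\mathbf J}{n}=-\sum_{\mathbf x}\frac{N_{\mathbf x}}{n}\nabla^2g_{\mathbf x}(\hat{\mathbf h})\to\nabla^2D(\mathbf 0)
$$

in probability. The limit is positive definite, so each $nV_{ij}$ converges in probability to a positive constant. Hence Eq. (4) holds whenever $\xi$ is fixed or remains bounded as $n$ grows.

### The Penalty Parameter

The default penalty $\xi_\delta$ makes the spike and slab densities cross at $\pm3\sqrt{V_{ij}}$. With $y=n/\xi_\delta$, its defining equation is

$$
\frac{\ln y}{y-1}=\frac9n.
$$

The left side is the slope of the chord of the logarithm between $1$ and $y$, which decreases continuously from $\infty$ to $0$. Thus $y\to\infty$ as $n\to\infty$, and $\xi_\delta=9(1-1/y)/\ln y\to0$. In particular, $\xi_\delta$ is bounded. Part (b) therefore applies to the fully automatic specification, with either the uniform or the hierarchical prior on the structures.

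## Discussion

We have derived both halves of the consistency result from the single inequality in Eq. (6). Its proof needs the variance of a binomial count, Taylor's theorem for one nonrandom function, and convexity. The proof of the theorem uses no posterior mode, central limit theorem, or normal approximation. These can be dropped because a wrong edge costs a power of $n$, so that an unknown constant such as $K^2$ is harmless.

The price is that Eq. (10) is not a numerical approximation to the Bayes factor. Its constants depend on $p$ and $\boldsymbol\eta^\circ$, and we make no claim about growing networks or associations that vanish with $n$. The theorem also concerns the exact structure probabilities in Eq. (3). It does not address the local modes found by EM edge screening, or the mixing of the Gibbs sampler.

The same inequality has two further consequences for a fixed network. Appendix A shows that, with a fixed slab and a nonrandom spike variance no larger than that of the slab, selection is consistent exactly when the spike variance tends to zero. Appendix B extends the theorem to data from any strictly positive distribution on $\{0,1\}^p$, with the best-fitting Ising parameter as the target.

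## Appendix A: Spikes That Shrink at an Arbitrary Rate

Let all edges share a fixed slab variance $\nu_1$ and a nonrandom spike variance $\nu_0=\nu_0(n)\in(0,\nu_1]$. We show that selection is consistent if and only if $\nu_0\to0$. Narisetty and He (2014, Section 3.2) give the corresponding sufficiency statement for single coefficients in orthogonal linear regression.

**Sufficiency.** Put $\rho=\max(\sqrt{\nu_0},\,n^{-1/2})$. Only the spike estimates that follow Eq. (10) need to change. Bounding the spike density by its maximum gives

$$
A(0,\nu_0)\leq\min\Big\{1,\frac{1}{\sqrt{n\nu_0}}\Big\}=\frac1{\rho\sqrt n}.
$$

If $U$ is standard normal, then, because $\rho\sqrt n\geq1$,

$$
B(0,\nu_0)\geq\Pr\Big(|U|\leq\frac1{\rho\sqrt n}\Big)\gtrsim\frac1{\rho\sqrt n}.
$$

For $a\neq0$, we split according to whether $|Y|<|a|/2$ and use $e^{-u}\leq1/u$ for $u>0$ in the second term:

$$
A(a,\nu_0)\leq e^{-\sqrt n|a|/2}+\frac2{\sqrt n}\,\frac{e^{-a^2/(8\nu_0)}}{\sqrt{2\pi\nu_0}}\lesssim\frac1n+\frac{\sqrt{\nu_0}}{\sqrt n}\lesssim\frac\rho{\sqrt n}.
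$$

The last column of the table becomes $1,1,\rho,\rho$. Hence $\mathrm{BF}_{st}=O_p(\rho^{\Delta})$, which gives consistency when $\nu_0\to0$.

**Necessity.** If $\nu_0$ does not tend to zero, it has a positive limit along some subsequence. Along that subsequence, the Lipschitz constants $\ell_s$ stay bounded and each $f_s(\boldsymbol\eta^\circ)$ has a positive limit. By Eq. (9), every Bayes factor then has a positive limit in probability, so selection is inconsistent.

## Appendix B: Data From Outside the Ising Model

Suppose that the observations are independent draws from any fixed distribution with $P_{\mathbf x}>0$ for all $\mathbf x$. Define $\boldsymbol\eta^\circ$ as a maximizer of $\sum_{\mathbf x}P_{\mathbf x}\ln p^*(\mathbf x\mid\boldsymbol\eta)$, with Eq. (1) in place of $p^*$ if the full likelihood is used.

A maximizer exists. All terms of the sum are nonpositive, so a lower bound on the sum keeps every $p^*(\mathbf x\mid\boldsymbol\eta)$, or every $p(\mathbf x\mid\boldsymbol\eta)$, away from zero. The full-conditional probabilities are at least as large as either quantity, so they too stay away from zero. This bounds all the $\lambda_i(\mathbf x,\boldsymbol\eta)$, and hence $\boldsymbol\eta$. The upper level sets are therefore compact.

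Now $D\geq0=D(\mathbf 0)$ holds by the definition of $\boldsymbol\eta^\circ$. Apart from $P_{\mathbf x}>0$, this was the only fact for which we used that the data follow the Ising model. The Hessian calculation is unchanged, and together with convexity it shows that $\boldsymbol\eta^\circ$ is unique. The theorem thus holds as stated, with $t$ the structure of $\boldsymbol\eta^\circ$. For the full likelihood, $\boldsymbol\eta^\circ$ gives the Ising distribution nearest to the truth in Kullback–Leibler divergence. For the pseudolikelihood, it minimizes the sum of the expected divergences between the full-conditionals.

[^1]: Our description of their argument follows the preprint version, titled *Objective Bayesian Edge Screening and Structure Selection for Networks of Binary Variables*.
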